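# Sharp Generalization and Estimation Error Bounds for Unfolded ISTA Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Shultzman, Azar, Rodrigues and Eldar proposed a generalization bound for unfolded ISTA networks in which the soft threshold acts through implicit, nonnegative correction terms. We determine the worst-case generalization error of the same class up to a universal constant. The formula is explicit and covers all thresholds, layer norms and sample sizes, provided that the depth $L\ge2$ and the width $n$ satisfy $n\ge16L^2$. The upper bound needs no such condition. Our lower bound shows that the earlier theorem does not hold as stated, and that ours is its optimal replacement. We also prove a distribution-dependent bound that decreases with the threshold and separates ISTA from ReLU networks on sparse data. Finally, for a fixed sparsity rate, the same formula is the minimax estimation error over all training algorithms. The main tool is an exponential contraction inequality for monotone maps.

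## 1 Introduction

Unfolding the iterative shrinkage and thresholding algorithm (ISTA) produces a neural network for sparse recovery [1]. It differs from a standard feed-forward network in two ways: its activation is a soft threshold, and the observation enters every layer.

Shultzman et al. [2] asked how this structure affects the generalization error (GE). Their main theorem bounds the GE by the product of the layer norms over $\sqrt m$, where $m$ is the sample size, minus terms attributed to the threshold. These terms are defined through maximizers of a Rademacher process, and no matching lower bound is given. The actual dependence of the GE on the threshold and the depth was therefore left undetermined. We determine it here.

### 1.1 Our Contributions

Let $\lambda$ be the threshold, $B_1,\dots,B_L$ the layer norms, $B_0$ the bound on the initial layer, and $\Pi=\sum_{l=1}^{L}B_lB_{l+1}\cdots B_L$.

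- We give an explicit quantity $G_m$ such that the worst-case GE lies between $G_m/800$ and $2G_m$ when $L\ge2$ and $n\ge16L^2$ (Theorem 1). It satisfies
$$
G_m\le\frac{\Pi}{\sqrt m}\Big(B_0+\sqrt{2\ln(2n)}\,\min\big\{2\lambda,\ \sqrt{2\lambda B_0},\ B_0\sqrt L\big\}\Big).\tag{1}
$$
All three regimes in the minimum occur.
- We correct the main theorem of [2] and its design rule. With a common norm $B$, the worst-case GE stays bounded as the depth grows if and only if $B<1$.
- For a fixed distribution, we bound the GE by the square root of the average input mass above the threshold (Theorem 2). A lower bound for ReLU networks on the same distribution then separates the two errors themselves, rather than two upper bounds.
- We show that no training algorithm improves on the order $G_m$ in worst-case estimation error (EE), for a fixed sparsity rate (Theorem 3).

### 1.2 Related Work

The closest work is [2], whose setting we keep. Its conclusions are reported in the survey [3], and Huang, Sun and Wu [4] extend its implicit contraction inequality to other activations and to residual networks. Schnoor, Behboodi and Rauhut [5] use covering numbers for differently parametrized unfolded networks; see also [6]. Their bounds scale with the square root of the number of parameters, which is $Ln^2$ for the present class.

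For feed-forward networks with bounded row norms, Golowich, Rakhlin and Shamir [7] obtain a depth factor $\sqrt L$ by peeling layers inside an exponential moment. Nakhleh and Nowak [8] allow each neuron to choose its activation, at the price of a logarithm multiplying the depth. In this method every layer pays the full cost of that choice, which is why it misses the middle regime of (1).

Our potential is an offset Rademacher complexity in the spirit of [9], with a positive $\ell_1$ offset in place of a negative quadratic one. It charges each layer for the norm that the layer removes. Shamir [10] uses related accounting in a compression argument for Frobenius-bounded networks. The proof of Theorem 3 adapts the standard random-label lower bound on a finite population; see [11].

We write $[k]=\{1,\dots,k\}$ and $t_+=\max\{t,0\}$. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row and $\|\cdot\|_2$ is the spectral norm. The standard basis vectors are $\boldsymbol\iota_j$. The symbol $\asymp$ denotes equality up to universal constant factors.

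## 2 Preliminaries

### 2.1 Network architecture

A sparse target $\boldsymbol x\in\mathbb R^n$ is observed through $\boldsymbol y=\boldsymbol A\boldsymbol x+\boldsymbol e\in\mathbb R^{n_y}$, where $n_y<n$. Put $\boldsymbol b=\boldsymbol A^T\boldsymbol y$. For $\lambda>0$, let $\mathcal S_\lambda(t)=\operatorname{sign}(t)(|t|-\lambda)_+$, applied entrywise. The ISTA network is
$$
\boldsymbol h^0=\mathcal S_\lambda(\boldsymbol b),\qquad \boldsymbol h^l=\mathcal S_\lambda(\boldsymbol W^l\boldsymbol h^{l-1}+\boldsymbol b),\quad l\in[L].
$$
Fix $B_0,\dots,B_L>0$. The class $\mathcal H_I^L$ consists of the maps $\boldsymbol y\mapsto\boldsymbol h^L$ with $\|\boldsymbol W^l\|_\infty\le B_l$ for all $l$ and $\|\boldsymbol W^1\|_2\le B_1$. Replacing $\mathcal S_\lambda$ by $t\mapsto t_+$ gives the ReLU class $\mathcal H_R^L$.

A problem is a matrix $\boldsymbol A$ together with a distribution $\mathcal D$ of $(\boldsymbol x,\boldsymbol y)$. We call it *admissible* if $\|\boldsymbol h^0\|_1\le B_0$ almost surely, which is the assumption of [2].

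### 2.2 Generalization and Estimation Errors

The loss is $\mathcal L(\boldsymbol h)=\frac1n\sum_j\ell(h_j(\boldsymbol y),x_j)$, where $\ell$ is 1-Lipschitz in its first argument. We assume it is integrable. The $\ell_1$ loss is the case $\ell(u,x)=|u-x|$. Let $L_{\mathcal D}$ be the expected loss and $L_S$ its average over a sample $S$ of $m$ i.i.d. examples. The GE of a class $\mathcal H$ and the EE of a trained network $\hat{\boldsymbol h}\in\mathcal H$ are
$$
\mathcal G(\mathcal H)=\mathbb E_S\sup_{\boldsymbol h\in\mathcal H}\big(L_{\mathcal D}(\boldsymbol h)-L_S(\boldsymbol h)\big),\qquad
\mathcal E(\hat{\boldsymbol h})=L_{\mathcal D}(\hat{\boldsymbol h})-\inf_{\boldsymbol h\in\mathcal H}L_{\mathcal D}(\boldsymbol h).
$$

### 2.3 Rademacher Complexity based Bounds

For bounded $K\subset\mathbb R^m$, let $\mathfrak R(K)=\frac1m\mathbb E\sup_{\boldsymbol f\in K}\langle\boldsymbol\epsilon,\boldsymbol f\rangle$, where $\boldsymbol\epsilon$ is uniform on $\{\pm1\}^m$. We use three standard facts [12, Chapter 26].

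- *Symmetrization.* The GE is at most twice the expected complexity of the set of loss vectors on $S$.
- *Contraction.* Applying a 1-Lipschitz function to each coordinate does not increase $\mathfrak R$. The function may depend on the coordinate.
- *Massart's lemma.* A set of at most $N$ vectors of Euclidean norm at most $R$ has complexity at most $R\sqrt{2\ln N}/m$.

The correction terms in [2, Theorem 3] are nonnegative, so that theorem asserts in particular that every admissible problem satisfies
$$
\mathcal G(\mathcal H_I^L)\le 2B_0B_1\cdots B_L/\sqrt m.\tag{2}
$$
Its proof discards the bias at each layer. This is valid for one fixed neuron. However, the next layer chooses among the neurons and their signs, and hence among the functions $\pm b_j(\boldsymbol y)$. We will see that (2) fails, and we will compute the cost of this choice.

## 3 Generalization Error Bounds

We begin with a single layer. For compact $K\subset\mathbb R^m$ and $\eta\ge0$, define
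$$
\Psi_\eta(K)=\frac1m\,\mathbb E\max_{\boldsymbol f\in K}\big(\langle\boldsymbol\epsilon,\boldsymbol f\rangle+\eta\|\boldsymbol f\|_1\big),
$$
so that $\Psi_0=\mathfrak R$. A *shrinkage* is a map $\phi(\boldsymbol f)=(\phi_i(f_i))_{i\le m}$ such that $\phi_i(0)=0$ and both $\phi_i(t)$ and $t-\phi_i(t)$ are nondecreasing. All proofs are in the supplementary material.

**Lemma 1 (Complexity of a choice of shrinkages).** *Let $\phi^1,\dots,\phi^N$ be shrinkages with $\|\boldsymbol f-\phi^j(\boldsymbol f)\|_\infty\le\delta$ for all $j$ and all $\boldsymbol f\in K$, where $\delta>0$. Then for every $\eta\ge0$,*
$$
\Psi_\eta\Big(\bigcup_j\phi^j(K)\Big)\le\Psi_\eta(K)+\delta\max_{0\le p\le1}\Big(\min\Big\{p,\sqrt{\tfrac{2p\ln N}{m}}\Big\}-\eta p\Big).
$$

Thus a layer that removes an average mass $\delta p$ gains at most $\delta\sqrt{2p\ln N/m}$ in complexity. The layers cannot remove more mass than the input has supplied, which leads to an allocation problem. Set
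$$
P_l=\prod_{k=l+1}^LB_k,\qquad \Pi_l=\sum_{k=0}^{l-1}P_k,\qquad \delta_l=\min\{2\lambda P_l,\ B_0\Pi_l\},\qquad \kappa=\frac{2\ln(2n)}m .
$$
Here $P_L=1$ and $\Pi_L=\Pi$. With $g(p)=\min\{p,\sqrt{\kappa p}\}$, define
$$
\Gamma(\mu)=\max\Big\{\sum_{l=1}^{L-1}\delta_l\,g(p_l):\ \boldsymbol p\in[0,1]^{L-1},\ \ \sum_{k=1}^l\delta_kp_k\le\mu\Pi_l\ \text{ for all }l\in[L-1]\Big\},\tag{3}
$$
$$
G_m=\frac{B_0\Pi}{\sqrt m}+\Gamma(B_0).
$$

**Theorem 1 (Sharp generalization error of ISTA networks).** *Let $\lambda,B_0,\dots,B_L>0$ and $m\ge1$ be arbitrary.*

*(a) For every admissible problem and every 1-Lipschitz loss, $\mathcal G(\mathcal H_I^L)\le2G_m$.*

*(b) If $L\ge2$ and $n\ge16L^2$, some admissible problem has $\mathcal G(\mathcal H_I^L)\ge G_m/800$.*

*(c) If $L\ge2$ and $n\ge4$, some admissible problem has $\mathcal G(\mathcal H_I^L)\ge B_0\Pi/(32\sqrt m)$.*

*The lower bounds hold with the $\ell_1$ loss, 1-sparse targets, and noise that is independent of the target and satisfies $\|\boldsymbol e\|_\infty\le\lambda$.*

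Part (c) contradicts (2) when $B_1=\dots=B_L=1$ and $L>64$. Part (b) shows that replacing the product in (2) by $\Pi$ is not enough either.

The concave program (3) has a closed form when the norms are equal.

**Corollary 1 (Closed form).** *Let $L\ge2$, $\Delta=\sum_{l=1}^{L-1}\delta_l$ and $Q=B_0\Pi_{L-1}$. Then*
$$
\Gamma(B_0)\le\min\big\{Q,\ \Delta,\ \Delta\sqrt\kappa,\ \sqrt{\kappa Q\Delta}\big\},
$$
*with equality if $B_1=\dots=B_L$.*

Since $Q\le B_0\Pi$ and $\Delta\le\Pi\min\{2\lambda,LB_0\}$, this gives (1). For unit norms and $\theta=\lambda/B_0$, we have $\Delta/Q\asymp\min\{\theta,L\}$. Hence, for $L\ge2$, $n\ge16L^2$ and $m\ge L\ln n$, the worst-case GE is of order
$$
\frac{LB_0}{\sqrt m}\Big(1+\sqrt{\ln n}\,\min\{\theta,\sqrt\theta,\sqrt L\}\Big).
$$
Layerwise contraction with the bias retained gives the entry $\theta$ of this minimum, and the method of [7] gives the entry $\sqrt L$. At $\theta=\sqrt L$, both produce a depth factor $L^{3/2}$, whereas the true factor is $L^{5/4}$.

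A design rule follows. With a common norm $B<1$, inequality (1) gives, at every depth,
$$
\mathcal G(\mathcal H_I^L)\le\frac{2B}{1-B}\cdot\frac{B_0+2\sqrt{\lambda B_0\ln(2n)}}{\sqrt m}.
$$
With $B\ge1$, part (c) shows that the worst-case GE grows at least linearly in $L$, whatever the threshold.

At fixed $B_0$, raising $\lambda$ admits larger inputs, so $G_m$ is nondecreasing in $\lambda$. The benefit of thresholding appears when the distribution is held fixed instead. The next theorem does not require admissibility.

**Theorem 2 (Distribution-dependent bound).** *Suppose $\|\boldsymbol b\|_\infty\le\beta$ almost surely and $0<\lambda<\beta$. Let $\mu_\lambda=\max_j\mathbb E(|b_j|-\lambda)_+$. Then for every 1-Lipschitz loss,*
$$
\mathcal G(\mathcal H_I^L)\le5\,\Pi\sqrt{\beta\kappa\big(\mu_\lambda+(\beta-\lambda)\kappa\big)}.
$$

This bound decreases to zero as $\lambda$ increases to $\beta$, and it depends on the depth only through $\Pi$. The GE of ReLU networks is instead bounded below in terms of the whole input, including its small entries.

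**Proposition 1 (Lower bound for ReLU networks).** *Let $L\ge2$. Consider any problem in which $\|\boldsymbol b\|_\infty\le\beta$ and $\|\boldsymbol x\|_1\le\rho n$ almost surely, and $b_1$ is symmetrically distributed. For the $\ell_1$ loss,*
$$
\mathcal G(\mathcal H_R^L)\ge\frac{\Pi\,\mathbb E|b_1|-2\beta-4\rho}{8\sqrt{2m}}.
$$

To compare the two, let $\boldsymbol x\in[-1,1]^n$ be $\rho n$-sparse with $\Pr(x_j\ne0)\le\rho\le1$ for each $j$, and let $b_1$ be symmetric. Suppose the threshold dominates noise and interference, that is, $\|\boldsymbol b-\boldsymbol x\|_\infty\le\lambda\le1$. We may then take $\beta=1+\lambda$, and $\mu_\lambda\le\rho$. Whenever $\Pi\,\mathbb E|b_1|\ge16$, we obtain, with a universal constant $C$,
$$
\frac{\mathcal G(\mathcal H_I^L)}{\mathcal G(\mathcal H_R^L)}\le C\,\frac{\sqrt{(\rho+\kappa)\ln(2n)}}{\mathbb E|b_1|}.
$$
If noise keeps $\mathbb E|b_1|$ bounded away from zero, this ratio tends to zero when $\rho\ln n\to0$ and $m/\ln^2n\to\infty$. In this regime the advantage of ISTA networks anticipated in [2] does hold.

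## 4 Estimation Error Bounds

The GE is a supremum over the whole class, so a well-chosen training algorithm might conceivably do much better. In the worst case it cannot. By a training algorithm we mean any rule, possibly randomized, that maps $S$ to a network in $\mathcal H_I^L$.

**Theorem 3 (Minimax estimation error of ISTA networks).**

*(a) On every admissible problem, an empirical risk minimizer satisfies $\mathbb E\,\mathcal E(\hat{\boldsymbol h})\le2G_m$.*

*(b) Let $L\ge2$, $n\ge16L^2$ and $2/n\le\rho\le1$. There is a matrix $\boldsymbol A$ such that every training algorithm satisfies*
$$
\mathbb E\,\mathcal E(\hat{\boldsymbol h})\ge10^{-6}\rho\,G_m
$$
*for the $\ell_1$ loss and some admissible distribution with $\rho n$-sparse targets. Here the noise may depend on the target.*

In particular, rates of order $1/m$ require further hypotheses, such as the variance condition assumed in [2, Section 4].

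## 5 Conclusion

The worst-case generalization error of unfolded ISTA has two parts: the amplitude accumulated from the repeated input, and the complexity that the layers gain by removing some of that amplitude. We computed their sum up to a universal constant, and showed that thresholding gives a provable advantage over ReLU on sparse data.

Our matching lower bound uses a highly coherent sensing matrix and requires $n\ge16L^2$. The exact order for narrower networks, for incoherent matrices and for unfolded ADMM is not settled here.

## A Supplementary Material

### A.1 Rademacher complexity of a choice of shrinkages

We first prove the exponential contraction inequality.

**Lemma 2.** *Let $(\boldsymbol u^a,\boldsymbol v^a,c_a)\in\mathbb R^m\times\mathbb R^m\times\mathbb R$ be a finite ordered family such that*
$$
(u_i^a-u_i^{a'})(v_i^a-v_i^{a'})\ge0\qquad\text{for all }a,a',i.
$$
*Let $a(\boldsymbol\epsilon)$ be the first maximizer of $\langle\boldsymbol\epsilon,\boldsymbol u^a\rangle+c_a$. Then for every $s>0$,*
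$$
\mathbb E\exp\Big(-s\langle\boldsymbol\epsilon,\boldsymbol v^{a(\boldsymbol\epsilon)}\rangle-\tfrac{s^2}2\|\boldsymbol v^{a(\boldsymbol\epsilon)}\|_2^2\Big)\le1 .
$$

*Proof.* Let $U_1,\dots,U_m$ be independent and uniform on $[-1,1]$. For each $a$, set $\epsilon_i^a=1$ if $U_i>\tanh(sv_i^a)$ and $\epsilon_i^a=-1$ otherwise. For $\boldsymbol\sigma\in\{\pm1\}^m$,
$$
\Pr(\boldsymbol\epsilon^a=\boldsymbol\sigma)=2^{-m}\prod_i\frac{e^{-s\sigma_iv_i^a}}{\cosh(sv_i^a)}.
$$

We claim that the events $\{a(\boldsymbol\epsilon^a)=a\}$ are pairwise disjoint. Suppose that those of $a<a'$ both occur. By the tie-breaking rule,
$$
\langle\boldsymbol\epsilon^a,\boldsymbol u^a-\boldsymbol u^{a'}\rangle\ge c_{a'}-c_a,\qquad
\langle\boldsymbol\epsilon^{a'},\boldsymbol u^{a'}-\boldsymbol u^a\rangle>c_a-c_{a'}.
$$
Adding gives $\langle\boldsymbol\epsilon^a-\boldsymbol\epsilon^{a'},\boldsymbol u^a-\boldsymbol u^{a'}\rangle>0$. However, $\epsilon_i^a>\epsilon_i^{a'}$ forces $v_i^a<v_i^{a'}$ and hence $u_i^a\le u_i^{a'}$. The same holds with $a$ and $a'$ exchanged. Every term of the inner product is therefore nonpositive, a contradiction.

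Summing the probabilities of these disjoint events yields
$$
1\ge\sum_{\boldsymbol\sigma}2^{-m}\prod_i\frac{\exp(-s\sigma_iv_i^{a(\boldsymbol\sigma)})}{\cosh(sv_i^{a(\boldsymbol\sigma)})}.
$$
The inequality $\cosh t\le e^{t^2/2}$ completes the proof. ∎

**Proof of Lemma 1.** We may assume that $K$ is finite. Indeed, keeping one maximizer for each sign vector preserves the left side and does not increase the right side.

For each $j$, apply Lemma 2 to the family
$$
\big(\phi^j(\boldsymbol f),\ \boldsymbol f-\phi^j(\boldsymbol f),\ \eta\|\phi^j(\boldsymbol f)\|_1\big),\qquad\boldsymbol f\in K .
$$
Its hypothesis holds because $\phi^j$ is a shrinkage. Let $\boldsymbol f^j(\boldsymbol\epsilon)$ be the selected maximizer, and let $J(\boldsymbol\epsilon)$ be an index $j$ whose maximum is largest. Put
$$
\boldsymbol f=\boldsymbol f^J,\qquad\boldsymbol u=\phi^J(\boldsymbol f),\qquad\boldsymbol v=\boldsymbol f-\boldsymbol u,\qquad p=\frac{\mathbb E\|\boldsymbol v\|_1}{m\delta}\in[0,1].
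$$
Summing the $N$ inequalities from Lemma 2 gives $\mathbb E\exp(-s\langle\boldsymbol\epsilon,\boldsymbol v\rangle-s^2\|\boldsymbol v\|_2^2/2)\le N$. By Jensen's inequality and $\|\boldsymbol v\|_2^2\le\delta\|\boldsymbol v\|_1$,
$$
-\mathbb E\langle\boldsymbol\epsilon,\boldsymbol v\rangle\le\frac{\ln N}s+\frac s2\,m\delta^2p .
$$
The vector $\boldsymbol v$ does not depend on $s$, so we may optimize over $s$. Using also $-\langle\boldsymbol\epsilon,\boldsymbol v\rangle\le\|\boldsymbol v\|_1$, we get
$$
-\frac1m\mathbb E\langle\boldsymbol\epsilon,\boldsymbol v\rangle\le\delta\min\Big\{p,\sqrt{\tfrac{2p\ln N}m}\Big\}.\tag{4}
$$
Both $u_i$ and $v_i$ are zero or have the sign of $f_i$, so $\|\boldsymbol u\|_1=\|\boldsymbol f\|_1-\|\boldsymbol v\|_1$. Therefore
$$
\Psi_\eta\Big(\bigcup_j\phi^j(K)\Big)=\frac1m\mathbb E\big(\langle\boldsymbol\epsilon,\boldsymbol f\rangle+\eta\|\boldsymbol f\|_1\big)-\frac1m\mathbb E\langle\boldsymbol\epsilon,\boldsymbol v\rangle-\eta\delta p .
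$$
The first term is at most $\Psi_\eta(K)$, and (4) bounds the second. ∎

### A.2 Generalization error upper bounds

Fix inputs $\boldsymbol y_1,\dots,\boldsymbol y_m$, and assume only that $\|\boldsymbol h^0(\boldsymbol y_i)\|_\infty\le B_0$. We identify each scalar function with its vector of values on these inputs. Define
$$
Z=\{\pm h_j^0:j\in[n]\}\subset\mathbb R^m,\qquad r_S=\mathfrak R(Z),\qquad\mu_S=\frac1m\max_{\boldsymbol z\in Z}\|\boldsymbol z\|_1 .
$$

**Lemma 3.** *The set of all vectors $(\boldsymbol W^L\boldsymbol h^{L-1})_j$, over all $j$ and all permitted weights, has Rademacher complexity at most $\Pi r_S+\Gamma(\mu_S)$.*

*Proof.* If $\mu_S=0$, every layer vanishes on the sample. Assume $\mu_S>0$.

*Step 1: enclosing sets.* For $l<L$, $j\in[n]$ and $\sigma=\pm1$, let
$$
\phi^{l,j,\sigma}_i(t)=\mathcal S_{\lambda P_l}\big(t+\sigma P_lb_j(\boldsymbol y_i)\big)-\mathcal S_{\lambda P_l}\big(\sigma P_lb_j(\boldsymbol y_i)\big).
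$$
The map $t\mapsto t-\mathcal S_\tau(t)$ is the projection onto $[-\tau,\tau]$. Hence $\phi^{l,j,\sigma}$ is a shrinkage, and
$$
|t-\phi_i^{l,j,\sigma}(t)|\le\min\{2\lambda P_l,|t|\}.\tag{5}
$$
Using Minkowski sums, define the compact convex sets
$$
K_1=\operatorname{conv}(P_0Z),\qquad K_{l+1}=\operatorname{conv}\Big(\Big[\bigcup_{j,\sigma}\phi^{l,j,\sigma}(K_l)\Big]+P_lZ\Big).
$$
They are symmetric, because $-\phi^{l,j,\sigma}(\boldsymbol f)=\phi^{l,j,-\sigma}(-\boldsymbol f)$. Shrinkages do not increase absolute values, so by induction $\|\boldsymbol f\|_\infty\le B_0\Pi_l$ on $K_l$. By (5), each $\phi^{l,j,\sigma}$ moves the points of $K_l$ by at most $\delta_l$ in each coordinate.

We claim that $P_l(\boldsymbol W^l\boldsymbol h^{l-1})_j\in K_l$ for all $l$ and $j$. Since $P_{l-1}=B_lP_l$, this vector lies in the convex hull of the vectors $\pm P_{l-1}h_k^{l-1}$, $k\in[n]$. This proves the claim for $l=1$. If $\boldsymbol f=P_l(\boldsymbol W^l\boldsymbol h^{l-1})_j$ belongs to $K_l$, then
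$$
P_lh_j^l=\phi^{l,j,1}(\boldsymbol f)+P_lh_j^0\in K_{l+1}.
$$
Symmetry and convexity of $K_{l+1}$ give the claim for $l+1$. It thus suffices to bound $\mathfrak R(K_L)$.

*Step 2: choosing the offsets.* Let $g^*(\eta)=\max_{0\le p\le1}(g(p)-\eta p)$. The program (3) with $\mu=\mu_S$ is concave and strictly feasible, so strong Lagrange duality holds. Let $\nu_1,\dots,\nu_{L-1}\ge0$ be optimal multipliers of its $L-1$ cumulative constraints. Put $\eta_l=\sum_{k=l}^{L-1}\nu_k$, so that $\eta_1\ge\dots\ge\eta_L=0$. Exchanging the order of summation,
$$
\begin{aligned}
\Gamma(\mu_S)&=\max_{\boldsymbol p\in[0,1]^{L-1}}\sum_{l=1}^{L-1}\Big[\delta_lg(p_l)+\nu_l\Big(\mu_S\Pi_l-\sum_{k\le l}\delta_kp_k\Big)\Big]\\
&=\sum_{l=1}^{L-1}\big[\delta_lg^*(\eta_l)+\mu_S\eta_lP_{l-1}\big].
\end{aligned}\tag{6}
$$

*Step 3: the recursion.* The functional $\Psi_\eta$ is nondecreasing in $\eta$. Since $\eta\ge0$, it is also unchanged by convex hulls and subadditive under Minkowski sums. Moreover, $\Psi_\eta(Z)\le r_S+\eta\mu_S$. Hence $\Psi_{\eta_1}(K_1)\le P_0(r_S+\eta_1\mu_S)$, and Lemma 1 with $N=2n$ gives
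$$
\Psi_{\eta_{l+1}}(K_{l+1})\le\Psi_{\eta_l}(K_l)+\delta_lg^*(\eta_l)+P_l(r_S+\eta_{l+1}\mu_S).
$$
Summing over $l$ and using (6), we find $\mathfrak R(K_L)=\Psi_{\eta_L}(K_L)\le\Pi r_S+\Gamma(\mu_S)$. ∎

**Proof of Theorem 1(a).** Each function $t\mapsto\ell(\mathcal S_\lambda(t+b_j(\boldsymbol y_i)),x_{i,j})$ is 1-Lipschitz. Symmetrize, take the supremum separately for each output coordinate, and apply contraction and Lemma 3. This gives
$$
\mathcal G(\mathcal H_I^L)\le2\,\mathbb E_S\big[\Pi r_S+\Gamma(\mu_S)\big]\tag{7}
$$
whenever $\|\boldsymbol h^0\|_\infty\le B_0$ almost surely. For an admissible problem, $\mu_S\le B_0$ and
$$
r_S\le\frac1m\mathbb E\Big\|\sum_i\epsilon_i\boldsymbol h^0(\boldsymbol y_i)\Big\|_2\le\frac{B_0}{\sqrt m}.
$$
Since $\Gamma$ is nondecreasing, the result follows. ∎

The same argument shows that, for every $j$ and any $k\ge1$ inputs with $\|\boldsymbol h^0(\boldsymbol y_i)\|_1\le B_0$,
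$$
\mathbb E\sup_{\boldsymbol h\in\mathcal H_I^L}\sum_{i=1}^k\epsilon_ih_j(\boldsymbol y_i)\le kG_k .\tag{8}
$$

**Proof of Corollary 1.** Put $p^*=\min\{1,Q/\Delta\}$. Every feasible $\boldsymbol p$ has $\sum_l\delta_lp_l\le\Delta p^*$. Since $g$ is concave and nondecreasing, $\Gamma(B_0)\le\Delta g(p^*)$, and this equals the stated minimum.

If all norms equal $B$, the ratio
$$
\frac{\delta_l}{B_0P_{l-1}}=\min\Big\{\frac{2\lambda}{BB_0},\ 1+B+\dots+B^{l-1}\Big\}
$$
is nondecreasing in $l$. So are its weighted averages $\sum_{k\le l}\delta_k/(B_0\Pi_l)$, the last of which is $\Delta/Q$. Thus the constant vector $p_l=p^*$ is feasible and attains the bound. ∎

**Proof of Theorem 2.** We use (7) with $B_0=\beta-\lambda$. Every $\boldsymbol z\in Z$ has $\|\boldsymbol z\|_2^2\le mB_0\mu_S$, so Massart's lemma gives $r_S\le\sqrt{\kappa B_0\mu_S}$. The Cauchy–Schwarz inequality and $\sum_{l<L}\delta_l\le2\lambda\Pi$ give $\Gamma(\mu_S)\le\Pi\sqrt{2\lambda\kappa\mu_S}$. Since $\sqrt{B_0}+\sqrt{2\lambda}\le\sqrt{3\beta}$,
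$$
\mathcal G(\mathcal H_I^L)\le2\Pi\sqrt{3\beta\kappa\,\mathbb E\mu_S}.
$$
The inequality $e^t\le1+2t$ on $[0,1]$ and independence give
$$
\mathbb E\,e^{m\mu_S/B_0}\le\sum_j\big(\mathbb E\,e^{|h_j^0(\boldsymbol y)|/B_0}\big)^m\le n\,e^{2m\mu_\lambda/B_0}.
$$
By Jensen's inequality, $\mathbb E\mu_S\le2\mu_\lambda+B_0\ln n/m\le2(\mu_\lambda+B_0\kappa)$. Finally, $2\sqrt6<5$. ∎

### A.3 Generalization error lower bounds

Let $X$ be a sum of independent centered variables bounded by 1 in absolute value, and let $v=\mathbb EX^2$. Then $\mathbb EX^4\le v+3v^2$. Hölder's inequality $v\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$ therefore gives
$$
\mathbb E|X|\ge\frac v{\sqrt{1+3v}}\ge\frac12\min\{v,\sqrt v\}.\tag{9}
$$

We use sensing matrices of the form
$$
\boldsymbol A=[\,\boldsymbol I_{n_y},\boldsymbol\iota_1,\dots,\boldsymbol\iota_1\,],\qquad n_y\le n/2 .
$$
Our observations have $y_1=\lambda$, $y_2\in\{\lambda,\lambda+B_0\}$, and all other entries in $[0,\lambda]$. Then $\boldsymbol b=(\boldsymbol y,\lambda,\dots,\lambda)$ and $\boldsymbol h^0=(y_2-\lambda)\boldsymbol\iota_2$, so the problem is admissible.

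**Lemma 4 (Hard families).** *Let $L\ge2$, $n\ge16L^2$ and $m\ge1$. There exist a matrix and a distribution of $\boldsymbol y$ of the above form, finitely many events $E_\alpha$ determined by $\boldsymbol y$ with probabilities $q_\alpha\le1/2$, weights $c_\alpha>0$, and a function $f_\emptyset$, with the following properties.*

*(i) For every set $T$ of indices, $f_T=f_\emptyset-\sum_{\alpha\in T}c_\alpha\mathbf 1_{E_\alpha}$ takes values in $[0,B_0\Pi]$.*

*(ii) For every $T$ and every $O\subseteq\{n_y+1,\dots,n\}$, some network in $\mathcal H_I^L$ almost surely outputs $f_T$ on the coordinates in $O$ and $h_j^0$ on each coordinate $j\notin O$.*

*(iii) $V:=\sum_\alpha c_\alpha\min\{q_\alpha,\sqrt{q_\alpha/m}\}\ge G_m/50$.*

*If only $L\ge2$ and $n\ge4$ are assumed, the same holds with $V\ge B_0\Pi/(2\sqrt m)$ in (iii).*

*Proof.* We give two constructions. In both, the rows of $\boldsymbol W^L$ indexed by $O$ equal one vector $\boldsymbol w^L$, and the other rows vanish. The output is then $h_j^0$ for $j\notin O$. Since $b_j=\lambda$ on $O$, the output there is $\langle\boldsymbol w^L,\boldsymbol h^{L-1}\rangle$ whenever this number is nonnegative.

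*First construction.* Take $n_y=2$ and $y_2=\lambda+B_0\mathbf 1_E$, where $\Pr(E)=1/2$. Let $\boldsymbol W^l=B_l\boldsymbol\iota_2\boldsymbol\iota_2^T$ for $l<L$. By induction, $P_lh_2^l=B_0\Pi_{l+1}\mathbf 1_E$. The choices $\boldsymbol w^L=B_L\boldsymbol\iota_2$ and $\boldsymbol w^L=\boldsymbol 0$ give the outputs $f_\emptyset=B_0\Pi\mathbf 1_E$ and $0$. So (i) and (ii) hold with a single event of weight $B_0\Pi$. The value of $V$ is $V_1\ge B_0\Pi/(2\sqrt m)$. This construction needs only $n\ge4$.

*Second construction.* Let $\boldsymbol p$ attain $\Gamma(B_0)$. We first build a random set $I\subseteq[L-1]$ such that $\Pr(l\in I)=p_l$ and, for every outcome,
$$
\sum_{k\in I,\ k\le l}\delta_k\le6B_0\Pi_l\qquad\text{for all }l\in[L-1].\tag{10}
$$
Group the layers by the integer $r$ for which $2^{r-1}<\delta_k\le2^r$, and use systematic sampling in each group. That is, list the group as $k_1<k_2<\cdots$, put $s_0=0$ and $s_i=p_{k_1}+\dots+p_{k_i}$, and draw $U$ uniformly from $[0,1)$. Include $k_i$ in $I$ when $(s_{i-1},s_i]$ meets $U+\mathbb Z$. This has probability $p_{k_i}$, and at most $s_i+1$ of the first $i$ members are included.

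The left side of (10) is therefore at most $2\sum_{k\le l}\delta_kp_k+\sum_r2^r$, where $r$ runs over the groups that meet $[l]$. The first term is at most $2B_0\Pi_l$ by feasibility. Each such $r$ has $2^r<2B_0\Pi_l$, so the second term is at most $4B_0\Pi_l$. This proves (10).

Let $d=\lceil\frac12\log_2n\rceil\ge3$. Besides coordinates 1 and 2, the observation has one coordinate $(l,\omega)$ for each $l\in[L-1]$ and each subset $\omega\subseteq[d]$. Thus $n_y\le L2^d\le2L\sqrt n\le n/2$. Draw $\tau$ uniformly from $[d]$, independently of $I$, and set
$$
y_1=\lambda,\qquad y_2=\lambda+B_0,\qquad y_{(l,\omega)}=\lambda-\frac{\delta_l}{12P_l}\mathbf 1\{l\in I,\ \tau\in\omega\}.
$$
The last entries lie in $[5\lambda/6,\lambda]$. For $(l,t)\in[L-1]\times[d]$, define
$$
E_{l,t}=\{l\in I,\ \tau=t\},\qquad q_{l,t}=p_l/d,\qquad c_{l,t}=\delta_l/24,\qquad f_\emptyset=B_0\Pi/2 .
$$
The event $E_{l,t}$ can be read from the coordinate $(l,\{t\})$.

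Given $T$, let $\omega_l=\{t:(l,t)\in T\}$, $j_l=(l,\omega_l)$ and $z_l=\mathbf 1\{l\in I,\tau\in\omega_l\}$. Put
$$
\boldsymbol w^1=\tfrac12B_1\boldsymbol\iota_2,\qquad\boldsymbol w^l=\tfrac12B_l(\boldsymbol\iota_2+\boldsymbol\iota_{j_{l-1}})\quad(2\le l\le L).
$$
For $l<L$, let rows $2$ and $j_l$ of $\boldsymbol W^l$ equal $\boldsymbol w^l$, and let the other rows vanish. The row constraints hold, and $\|\boldsymbol W^1\|_2=B_1/\sqrt2$. We claim that
$$
F_l:=P_l\langle\boldsymbol w^l,\boldsymbol h^{l-1}\rangle=\frac{B_0\Pi_l}2-\frac1{24}\sum_{k<l}\delta_kz_k .
$$
This is immediate for $l=1$. If it holds for some $l<L$, then (10) gives $F_l\ge\delta_lz_l/12\ge0$. The inputs of neurons $2$ and $j_l$ are therefore at least $\lambda$, and
$$
P_lh_2^l=F_l+P_lB_0,\qquad P_lh_{j_l}^l=F_l-\delta_lz_l/12 .
$$
Their average is $F_{l+1}$, which proves the claim. Hence $F_L=f_T$, and (10) shows that $f_T\in[B_0\Pi/4,B_0\Pi/2]$. So (i) and (ii) hold. Since $\kappa\le4d/m$, the value of $V$ is
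$$
V_2=\frac1{24}\sum_l\delta_l\min\{p_l,\sqrt{p_ld/m}\}\ge\frac{\Gamma(B_0)}{48}.
$$

Finally, $G_m\le2V_1+48V_2$, so one of the two constructions satisfies (iii). ∎

**Proof of Theorem 1(b) and (c).** Use Lemma 4 with $O=\{n_y+1,\dots,n\}$. Take $\boldsymbol x=\boldsymbol h^0$ and $\boldsymbol e=\boldsymbol y-\boldsymbol A\boldsymbol x$. The target is 1-sparse and $\|\boldsymbol e\|_\infty\le\lambda$. In the first construction $\boldsymbol e$ is deterministic, and in the second $\boldsymbol x$ is, so they are independent in both.

The network associated with $T$ has $\ell_1$ loss $(|O|/n)f_T$, where $|O|/n\ge1/2$. Let $\hat q_\alpha$ be the empirical frequency of $E_\alpha$, and choose $T=\{\alpha:\hat q_\alpha>q_\alpha\}$. The contribution of $f_\emptyset$ to $L_{\mathcal D}-L_S$ has mean zero. Hence
$$
\mathcal G(\mathcal H_I^L)\ge\frac12\sum_\alpha c_\alpha\,\mathbb E(\hat q_\alpha-q_\alpha)_+=\frac14\sum_\alpha c_\alpha\,\mathbb E|\hat q_\alpha-q_\alpha|\ge\frac V{16}.
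$$
The last step is (9) with $v=mq_\alpha(1-q_\alpha)\ge mq_\alpha/2$. The two bounds on $V$ in Lemma 4 give (b) and (c). ∎

**Proof of Proposition 1.** Let $\boldsymbol W^l=B_l\boldsymbol\iota_1\boldsymbol\iota_1^T$ for $l<L$. Consider two networks: one in which every row of $\boldsymbol W^L$ is $B_L\boldsymbol\iota_1^T$, and one with $\boldsymbol W^L=\boldsymbol 0$. Their $j$th outputs are $(\Pi(b_1)_++b_j)_+$ and $(b_j)_+$.

Let $\xi$ be the first loss minus the second. Then $\xi=0$ when $b_1\le0$. The triangle inequality gives $\xi\ge\Pi(b_1)_+-\beta-2\rho$ in all cases. Let $\xi'$ be an independent copy of $\xi$. Since $\Pr(\xi=0)\ge1/2$,
$$
\mathbb E|\xi-\xi'|\ge2\Pr(\xi=0)\,\mathbb E|\xi|\ge\mathbb E\xi\ge\tfrac12\Pi\,\mathbb E|b_1|-\beta-2\rho .
$$
The expected maximum of two centered variables is half their expected distance. Therefore, with independent copies $\xi_i,\xi_i'$,
$$
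\mathcal G(\mathcal H_R^L)\ge\frac1{2m}\mathbb E\Big|\sum_i(\xi_i-\mathbb E\xi)\Big|\ge\frac1{4m}\mathbb E\Big|\sum_i\epsilon_i(\xi_i-\xi_i')\Big|\ge\frac{\mathbb E|\xi-\xi'|}{4\sqrt{2m}}.
$$
The last step uses Khintchine's inequality with Szarek's constant, $\mathbb E|\langle\boldsymbol\epsilon,\boldsymbol t\rangle|\ge\|\boldsymbol t\|_2/\sqrt2$, together with $\|\boldsymbol t\|_2\ge\|\boldsymbol t\|_1/\sqrt m$. ∎

### A.4 Estimation error bounds

**Proof of Theorem 3.** (a) For any fixed $\boldsymbol h$ in the class, $\mathbb EL_S(\hat{\boldsymbol h})\le\mathbb EL_S(\boldsymbol h)=L_{\mathcal D}(\boldsymbol h)$. Thus $\mathbb E\,\mathcal E(\hat{\boldsymbol h})\le\mathcal G(\mathcal H_I^L)\le2G_m$.

(b) Put $M=400^2m$ and $H=B_0\Pi$, and apply Lemma 4 with sample size $M$. Choose $O$ of size $k=\lfloor\rho n/2\rfloor\ge\rho n/4$. Draw $\boldsymbol y_1,\dots,\boldsymbol y_M$ independently from the distribution of the lemma, together with independent uniform signs $\sigma_1,\dots,\sigma_M$.

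Let $\boldsymbol x_i$ equal $X_i=H(1+\sigma_i)/2$ on $O$ and agree with $\boldsymbol h^0(\boldsymbol y_i)$ elsewhere. It has at most $k+1\le\rho n$ nonzero entries. Set $\boldsymbol e_i=\boldsymbol y_i-\boldsymbol A\boldsymbol x_i$, and let $\mathcal D$ be uniform on these $M$ examples. We bound the EE on average over this random admissible distribution.

For every real $u$ we have $|u-X_i|\ge\sigma_i(X_i-u)$, with equality when $u\in[0,H]$. Also $\mathbb E\sigma_iX_i=H/2$. The networks of Lemma 4 have zero loss outside $O$, so
$$
\mathbb E\inf_{\boldsymbol h}L_{\mathcal D}(\boldsymbol h)\le\frac kn\Big(\frac H2-\frac1M\,\mathbb E\max_T\sum_{i=1}^M\sigma_if_T(\boldsymbol y_i)\Big).
$$
The maximum splits over the indices $\alpha$. By (9) with $v=Mq_\alpha$,
$$
\frac1M\,\mathbb E\max_T\sum_i\sigma_if_T(\boldsymbol y_i)=\sum_\alpha\frac{c_\alpha}{2M}\,\mathbb E\Big|\sum_i\sigma_i\mathbf 1_{E_\alpha}(\boldsymbol y_i)\Big|\ge\frac V4\ge\frac{G_M}{200}.
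$$

Generate the training set by drawing $m$ independent uniform indices from $[M]$, and let $J$ be the set of indices drawn. Given $J$ and the observations, the signs outside $J$ are independent of $\hat{\boldsymbol h}$. Applying (8) conditionally gives, for each $j$,
$$
\mathbb E\sum_{i=1}^M\sigma_i\hat h_j(\boldsymbol y_i)=\mathbb E\sum_{i\in J}\sigma_i\hat h_j(\boldsymbol y_i)\le\mathbb E\big[|J|\,G_{|J|}\big]\le mG_m .
$$
The last step holds because $t\mapsto tG_t$ is nondecreasing, by (3). Dropping the nonnegative losses outside $O$, we obtain
$$
\mathbb EL_{\mathcal D}(\hat{\boldsymbol h})\ge\frac kn\Big(\frac H2-\frac mMG_m\Big).
$$
Definition (3) also gives $G_M\ge\sqrt{m/M}\,G_m=G_m/400$. Consequently,
$$
\mathbb E\,\mathcal E(\hat{\boldsymbol h})\ge\frac kn\Big(\frac1{200\cdot400}-\frac1{400^2}\Big)G_m\ge\frac{\rho\,G_m}{640000}.
$$
Some realization of $\mathcal D$ attains at least this average, which proves the theorem. ∎
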